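# Learning when to stop testing an unobservable output

Claude

*Autonomous unpublished manuscript*

**Abstract:** An unobservable binary output is to be classified by repeating a weak test at a fixed cost per repetition. The prevalence and the two error rates are estimated from $n$ unlabelled individuals, each tested three times. We determine how fast the resulting sequential classifier approaches the optimal one. Above a critical cost, its regret is exponentially small for almost every parameter. Below that cost, provided testing is worth starting, the regret is $\exp(-n^{1/5+o(1)})$ almost everywhere, and no learning procedure improves the exponent $1/5$, even with labelled data. The rate comes from an exact formula for the logarithm of the regret in terms of Diophantine approximation. The same analysis gives the exponent $1/3$ for symmetric tests, and the Hausdorff dimension of the set of prevalences at which learning is slower.

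**Keywords:** Bayesian Learning, Unobservable Output, Sequential Test, Empirical Bayes, Diophantine Approximation.

## 1 Introduction

Suppose that the status $Y$ of a patient cannot be observed, and that only an unreliable, repeatable test is available. Ghattas, Perera and Piccini [8] estimate the prevalence $p$ and the error rates $\alpha,\beta$ from three tests per individual. They classify a patient by multiplying the odds by $(1-\beta)/\alpha$ after each positive result and by $\beta/(1-\alpha)$ after each negative one. They also ask how many repetitions should be fixed in advance.

When tests have a cost, the updating should instead stop as soon as another test is not worth its price. For known parameters the best rule is Wald's sequential test [14]. We ask how quickly this rule can be learned.

The answer depends on the arithmetic of the two multipliers. There is a critical cost $c_*(\alpha,\beta)$ above which learning is typically exponentially fast. Below it, for prevalences at which at least one test is made, the regret $R_n$ behaves as follows.

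| Parameters | Regret |
|---|---|
| almost every $(p,\alpha,\beta)$ | $\exp(-n^{1/5+o(1)})$, and no learner has a better exponent |
| $\alpha=\beta$, all but finitely many $p$ | $\exp(-(K+o(1))n^{1/3})$, with $K$ explicit |
| multipliers whose logarithms have irrational ratio, $p$ in a residual set | at least $n^{-1/2-o(1)}$ along a subsequence |

The exponent $1/5$ can be explained informally. Wald's test stops when the number of positive results leaves a strip. A patient is still under examination after $k$ tests with probability about $e^{-\lambda k}$. By then the boundary of the strip has typically passed within $1/k$ of a lattice point, so an error of $1/k^2$ in its slope changes the rule. Such an error has probability about $e^{-n/k^4}$. The two exponents balance at $k=n^{1/5}$.

The closest earlier work is in empirical Bayes theory. Liang [10] obtained exponential rates for two-action problems with a discrete observation and no stopping. Karunamuni [11] studied convergence of the risk for truncated sequential problems. Following Audibert and Tsybakov [1], Hu, Kallus and Uehara [9] bound the regret of plug-in policies polynomially under a soft margin condition and exponentially under a hard one. Our rate lies strictly between these regimes, and comes with a matching lower bound. Boroumand and Guillén i Fàbregas [2] study the error exponents of a mismatched Wald test as its thresholds grow, whereas our thresholds are determined by a fixed cost. The lattice picture of the Bernoulli test is classical; see [12] for the symmetric case with known parameters. We know of no earlier determination of the rate studied here.

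Section two constructs the classifier and section three treats the estimation of its parameters. Section four gives the rate, and section five proves its optimality. Section six works out an example.

## 2 Our sequential classifier

### 2.1 Notations and definitions

As in [8], the explanatory variable $X$ takes finitely many values, each with its own parameters. We fix one value and omit it from the notation.

Let $p=P(Y=1)\in(0,1)$. Given $Y$, the results $T^1,T^2,\dots\in\{0,1\}$ are iid, with
$$P(T^j=1\mid Y=0)=a=\alpha,\qquad P(T^j=1\mid Y=1)=b=1-\beta,\qquad 0<\alpha,\beta<\tfrac12 .$$
Set $Z_k=T^1+\dots+T^k$, $\operatorname{logit}q=\log\frac q{1-q}$, and
$$\ell=\operatorname{logit}p,\qquad s=\log\frac{b(1-a)}{a(1-b)},\qquad \omega=\frac1s\log\frac{1-a}{1-b}\in(0,1).$$
The posterior probability $p_k$ of $Y=1$ after $k$ tests satisfies
$$\operatorname{logit}p_k=\ell+s(Z_k-k\omega).\tag{1}$$

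We use the parameter $\theta=(\ell,\omega,s)$, which ranges over an open set $\Theta\subset\mathbb R^3$. The change of coordinates is a diffeomorphism, since $a=(e^{s\omega}-1)/(e^s-1)$ and $b=ae^{s(1-\omega)}$.

A *rule* $d$ decides, after each finite word of results, whether to test again, answer $0$ or answer $1$. Let $\tau_d$ be its number of tests and $\hat Y$ its answer. For fixed $c>0$ and $\eta\in(0,1)$, its risk is
$$r(\theta,d)=c\,E_\theta\tau_d+\eta P_\theta(\hat Y=1,Y=0)+(1-\eta)P_\theta(\hat Y=0,Y=1).$$
Thus $\eta$ is the threshold of the MAP classifier in [8].

We write $\|x\|$ for the distance from $x$ to $\mathbb Z$, and $|F|$ for the Lebesgue measure of a set $F$. The positive constants $C,\kappa$ may change from line to line, but never depend on $n$ or $k$.

### 2.2 Constructing the sequential classifier

For a prior $q$, answering at once costs $g(q)=\min\{(1-\eta)q,\eta(1-q)\}$. Let $W(q)$ be the smallest risk among rules making at least one test. We use the following classical fact ([14]; [7, Chapter 7]): the minimal risk is $\min(g,W)$, and it is attained by testing while $W(p_k)<g(p_k)$ and then giving the cheaper answer.

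The function $W$ is an infimum of affine functions, and $c\le W\le c+g$. Hence $D=W-g$ is continuous, is concave on each of $[0,\eta]$ and $[\eta,1]$, and satisfies $D(0)=D(1)=c$. If $D(\eta)<0$, then $\{D<0\}$ is an interval $(q_0,q_1)$ containing $\eta$. Otherwise $D\ge0$, and we set $q_0=q_1=\eta$. Define
$$\xi_i=\frac{\operatorname{logit}q_i-\ell}{s},\qquad L_i(k)=\xi_i+k\omega\quad(i=0,1),\qquad w=\xi_1-\xi_0 .$$
The numbers $q_0,q_1,w$ do not depend on $p$. By (1), the optimal rule $d_\theta$ tests while
$$L_0(k)<Z_k<L_1(k).\tag{2}$$
It then answers $0$ if $Z_k\le L_0(k)$, and $1$ otherwise. We write $\tau=\tau_{d_\theta}$, and use primes for the objects attached to another parameter $\theta'$.

Our classifier is $d_{\theta_n}$, where $\theta_n$ is the estimator of section three.

| |
|---|
| Estimate $p,\alpha,\beta$ from three tests on each of $n$ individuals. Use these estimates below. |
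| Compute $q_0,q_1$. For a new individual, set $u=p/(1-p)$. |
| While $q_0<u/(1+u)<q_1$, make a test. Multiply $u$ by $(1-\beta)/\alpha$ if it is positive, and by $\beta/(1-\alpha)$ if it is negative. |
| Answer $0$ if $u/(1+u)\le q_0$, and $1$ otherwise. |

**Table 1** The sequential classifier.

Its regret, averaged over the training sample, is
$$R_n(\theta)=E_\theta\,\rho(\theta,d_{\theta_n}),\qquad\text{where }\rho(\theta,d)=r(\theta,d)-r(\theta,d_\theta).$$

**Lemma 2.1:**

1. *$|D(q)|\ge c\min_i|q-q_i|$ for all $q$.*
2. *Under any $\theta$, given any past results, the probability that $d_{\theta'}$ makes more than $k$ further tests is at most $Ce^{-\kappa k}$. The constants are uniform in $\theta,\theta'$ and locally uniform in $c$.*
3. *$\xi_0,\xi_1$ are locally Lipschitz functions of $(\theta,c)$.*
4. *There is $c_*(\alpha,\beta)>0$ such that $w>1$ for $c<c_*$ and $w<1$ for $c>c_*$.*

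*Proof:* i) Concavity and $D(0)=c$ give
$$D(q)\ge c(q_0-q)\ \text{ on }[0,q_0],\qquad D(q)\le-c(q-q_0)\ \text{ on }(q_0,\eta].\tag{3}$$
The argument on $[\eta,1]$ is symmetric.

ii) The function $g$ is 1-Lipschitz, and
$$E\big(|p_{k+1}-p_k|\ \big|\ p_k\big)=2p_k(1-p_k)(b-a)\le(b-a)/2.$$
If $b-a\le2c$, then $g(p_k)+ck$ is a submartingale, so $W\ge g$ and the strip is empty.

Suppose then that the strip of $\theta'$ is nonempty. Each result moves the log-odds computed with $\theta'$ by at least $b'-a'>2c$. Also $g(q_i')=W'(q_i')\ge c$, so the continuation interval has length at most $2\log(1/c)$ in log-odds. Therefore $M=\lceil c^{-1}\log(1/c)\rceil$ consecutive equal results force a stop. Given $Y$ and the past, the next $M$ results all equal $Y$ with probability at least $2^{-M}$. This proves ii).

iii) The infimum $W(q)$ is attained by a rule $d$ which tests once and then follows the optimal thresholds. Keep $d$ and $q$ fixed, and vary $(a,b,c)$ in a compact convex set.

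The risk of $d$ is a sum over $Y$ and the terminal words. The probability of a word of length $k$ has logarithmic derivatives in $a,b$ bounded by $Ck$. So the risk is Lipschitz with constant at most $C\sup E[\tau_d(1+\tau_d)]$, which is bounded uniformly by ii). Exchanging the roles of two parameter values shows that $W$ is locally Lipschitz in $(a,b,c)$, uniformly in $q$.

If $q_0<q_0'$, then (3) and $D'(q_0')\ge0$ give $c(q_0'-q_0)\le\sup|D-D'|$. The same argument applies to $q_1$. Each $q_i$ lies in $[c,1-c]$ or equals $\eta$, so iii) follows.

iv) For $c>c'$ we have $W_c\ge W_{c'}+c-c'$. Thus $w$ is nonincreasing in $c$, and strictly decreasing while positive. It is continuous by iii), and vanishes for $c\ge(b-a)/2$. As $c\to0$, majority vote over many tests shows that $W\to0$, so $w\to\infty$. Let $c_*$ be the value at which $w=1$. ∎

We shall mainly work in the open set
$$\Theta_+=\{\theta:\ c<c_*(\alpha,\beta),\ q_0<p<q_1\}=\{\theta:\ w>1,\ \xi_0<0<\xi_1\}.$$

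## 3 Estimation of the parameters

Let $v_n$ be the mean, over the $n$ training individuals, of $B=(T^1,T^1T^2,T^1T^2T^3)$. Its expectation is
$$G(\theta)=(G_1,G_2,G_3),\qquad G_j=(1-p)a^j+pb^j.$$
As computed in [8], the Jacobian in $(p,a,b)$ has absolute value $p(1-p)(b-a)^4>0$. The map $G$ is also injective. Indeed, the equations
$$G_2=(a+b)G_1-ab,\qquad G_3=(a+b)G_2-ab\,G_1$$
determine $a+b$ and $ab$, because $G_2>G_1^2$. So $G$ is a diffeomorphism onto an open set.

Following [8], set $\theta_n=G^{-1}(v_n)$. If $v_n\notin G(\Theta)$, give $\theta_n$ a fixed default value.

Let $\zeta$ be the gradient of $\omega\circ G^{-1}$ at $G(\theta)$, and let $\sigma^2=\operatorname{Var}(\zeta\cdot B)$. This is the asymptotic variance of the estimated slope. It is positive, since $\zeta\ne0$ and $B$ takes four affinely independent values. For $k\ge1$ set
$$e_i(k)=\frac{L_i^{\theta_n}(k)-L_i^\theta(k)}k=\omega(\theta_n)-\omega+\frac{\xi_i(\theta_n)-\xi_i}k .$$

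**Lemma 3.1:** *Fix $\theta$, a neighbourhood $U$ of $\theta$, and $\varepsilon\in(0,1)$.*

1. *$P(\theta_n\notin U)\le Ce^{-\kappa n}$.*
2. *There is $C$ such that, for $n,k\ge C$, $0<h\le1/k$, $i=0,1$ and either sign,*
$$P(\pm e_i(k)\ge h)\le Ce^{-(1-\varepsilon)nh^2/2\sigma^2},$$
$$P(\pm e_i(k)>h,\ \theta_n\in U)\ge C^{-1}e^{-(1+\varepsilon)nh^2/2\sigma^2}.$$

*Proof:* Part i) follows from Hoeffding's inequality.

For ii) we use the moderate deviation theorem [5, Theorem 3.7.1]. If $S_n$ is the mean of $n$ iid bounded centred variables of variance $\sigma^2>0$, and if $h\to0$ and $nh^2\to\infty$, then $\log P(\pm S_n>h)\sim-nh^2/2\sigma^2$.

Take $S_n=\zeta\cdot(v_n-G(\theta))$, and consider any sequence with $k\to\infty$, $h\to0$ and $nh^2\to\infty$. The event $|v_n-G(\theta)|_\infty\le h/\sigma$ fails with probability at most $6e^{-2nh^2/\sigma^2}$, which is negligible here. On this event, eventually $\theta_n\in U$, and Lemma 2.1 iii) gives
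$$e_i(k)=S_n+O(h^2+h/k)=S_n+o(h).$$
So the logarithms of both probabilities in ii) are asymptotic to $-nh^2/2\sigma^2$.

Since the sequence was arbitrary, there is $M$ such that both bounds hold whenever $k\ge M$, $h\le1/M$ and $nh^2\ge M$. If $nh^2<M$, the upper bound is trivial for large $C$. The lower bound then follows by increasing $h$ to $\sqrt{M/n}$, which is at most $1/M$ once $n\ge M^3$. ∎

## 4 Rate of convergence of the classifier

Call $(k,z)\in\mathbb Z^2$ an *inside point* if $L_0(k)<z<L_1(k)$. An *inside path* is a sequence of inside points $(j,z_j)$, at consecutive times $j$, with $z_{j+1}-z_j\in\{0,1\}$. Set
$$\delta_k=\min_i\|\xi_i+k\omega\|,\qquad \Delta_k=\min_{0\le j\le k}\delta_j .$$
We say that $\theta$ has *no ties* if $\delta_k>0$ for every $k\ge0$. For fixed $(\alpha,\beta)$, this excludes only countably many $p$.

Each $L_i(k)$ is affine in $\ell$, with slope $-1/s$. Hence, for every compact $Q\subset\Theta$,
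$$|\{\theta\in Q:\delta_k\le t\}|\le Ct\qquad(k\ge0,\ t>0).\tag{4}$$

Three lemmas prepare the main theorem.

**Lemma 4.1:** *Let $\theta\in\Theta_+$, and let $m\ge w/\min(\omega,1-\omega)$ be an integer.*

1. *Any two inside points $(k,z)$ and $(k',z')$ with $k'\ge k+m$ are joined by an inside path.*
2. *The limit $\lambda=-\lim_k k^{-1}\log P_\theta(\tau>k)$ exists, and $0<\lambda<\infty$.*

*Proof:* i) Since $w>1$, the sequence $t_j=\lceil L_1(j)\rceil-1$ defines an inside path. For $k\le j\le k'$ set
$$z_j=\min\{z+j-k,\ t_j,\ z'\}.$$
Its increments are $0$ or $1$. All three terms exceed $L_0(j)$, and $z_j\le t_j<L_1(j)$. Finally, $|z'-z-(k'-k)\omega|<w$ implies $z\le z'\le z+k'-k$. Hence $z_k=z$ and $z_{k'}=z'$.

ii) Let $A_l(k)$ be the logarithm of the number of inside paths from time $k$ to time $k+l$. Then $0\le A_l(k)\le l\log2+\log(w+1)$. For fixed $l$, it is a step function of $k\omega$ modulo $1$. It therefore has a Cesàro mean $\bar A_l$ in $k$, by equidistribution if $\omega$ is irrational and by periodicity otherwise.

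Let $N_K$ be the number of inside paths of length $K$ starting at $(0,0)$. Cut $[0,K]$ into blocks of length $l$, and average over the $l$ possible offsets. This gives
$$\limsup_K K^{-1}\log N_K\le\bar A_l/l.$$
Conversely, by i), arbitrary inside paths on blocks of length $l$ separated by gaps of length $m$ can be joined. Discard boundedly many blocks at the two ends, and average over the $l+m$ offsets. This gives
$$\liminf_K K^{-1}\log N_K\ge\bar A_l/(l+m).$$
Letting $l\to\infty$ shows that $K^{-1}\log N_K$ converges.

By the definition of $\omega$, we have $a^\omega(1-a)^{1-\omega}=b^\omega(1-b)^{1-\omega}$. On an inside path, $Z_K=K\omega+O(1)$. So each such path has probability within constant factors of the $K$th power of this common value. Thus $\lambda$ exists and is finite. It is positive by Lemma 2.1 ii). ∎

For a rule $d$, let $\mathcal D_k(d)$ be the event $\{\tau_d\ne\tau,\ \min(\tau_d,\tau)\le k\}$.

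**Lemma 4.2:**

1. *For all $\theta,\theta'$,*
$$\rho(\theta,d_{\theta'})\le C\sum_{k\ge0}P_\theta(\tau\ge k)\,\mathbf 1\{\max_i|L_i'(k)-L_i(k)|\ge\delta_k\}.$$
2. *For every rule $d$, $\rho(\theta,d)\ge\kappa\Delta_kP_\theta(\mathcal D_k(d))$. The constant is uniform on compact subsets of $\Theta$.*
3. *Let $\theta,\theta'\in\Theta_+$, let $m$ satisfy the condition of Lemma 4.1 for both, and let $k\ge m$. If an integer lies strictly between $L_i(k)$ and $L_i'(k)$ for some $i$, then*
$$P_\theta(\mathcal D_k(d_{\theta'}))\ge\min(\alpha,\beta)^mP_\theta(\tau>k).$$

*Proof:* i) If the two rules first act differently at time $k$, then $\tau\ge k$ and the $k$th indicator equals $1$. The conditional expected remaining cost of $d_{\theta'}$ is bounded, by Lemma 2.1 ii).

ii) Condition on the results up to time $j=\min(\tau_d,\tau)$. Both rules have paid $cj$. The expected remaining cost of $d_\theta$ is $\min(g,W)(p_j)$. That of $d$ is at least $g(p_j)$ if it stops, and at least $W(p_j)$ if it continues.

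The difference is therefore always nonnegative, and is at least $|D(p_j)|$ when $\tau_d\ne\tau$. By (1), $|\operatorname{logit}p_j-\operatorname{logit}q_i|\ge s\delta_j$. Lemma 2.1 i) then gives $|D(p_j)|\ge\kappa\delta_j$.

iii) The two strips have different highest, or different lowest, inside points at time $k$. So some point $(k,z)$ is inside exactly one of them.

Condition on the first $k-m$ results, and suppose that $\tau>k-m$. If $d_{\theta'}$ has already stopped, then $\mathcal D_k(d_{\theta'})$ occurs. Otherwise the current point is inside both strips. By Lemma 4.1 i), it can be joined to $(k,z)$ within the strip containing $(k,z)$. The next $m$ results follow that path with probability at least $\min(\alpha,\beta)^m$. In that case exactly one of the rules has stopped by time $k$. ∎

The third lemma is a standard consequence of Dirichlet's theorem.

**Lemma 4.3:** *For an integer $N\ge1$ and a real $H\ge1$, there is a set $E(N,H)\subset(0,1)$ of measure at most $2/H$ with the following property. If $\omega\notin E(N,H)$, then any $N$ consecutive terms of a sequence $\xi+k\omega$ modulo $1$ meet every open arc of length $4H/N$.*

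*Proof:* Let $E(N,H)$ be the set of $\omega$ such that $\|t\omega\|\le1/N$ for some integer $1\le t<N/H$. Its measure is at most $2/H$.

By Dirichlet's theorem, there is a reduced fraction $r/t$ with $1\le t\le N$ and $|t\omega-r|\le1/N$. Outside $E(N,H)$ we have $t\ge N/H$. For $0\le k<t$, the point $k\omega$ is within $1/N$ of $kr/t$, and the latter points run through all multiples of $1/t$ modulo $1$. So every point of the circle is within $1/(2t)+1/N<2H/N$ of some $k\omega$ with $0\le k<N$. A rotation gives the general case. ∎

For $\theta\in\Theta_+$, set
$$\varphi_n(k)=\lambda k+\frac{n\delta_k^2}{2\sigma^2k^2},\qquad \Phi_n=\min_{k\ge1}\varphi_n(k).$$

**Theorem 4.4:** *Let $\theta$ have no ties.*

1. *If $\theta\in\Theta_+$ and $\varepsilon\in(0,1)$, there is $C$ such that, for all $n,k\ge C$,*
$$C^{-1}\Delta_k\,e^{-(1+\varepsilon)\varphi_n(k)}\le R_n(\theta)\le Ce^{-(1-\varepsilon)\Phi_n}.\tag{5}$$
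2. *If $\theta\in\Theta_+$ and $\log\delta_k=o(k)$, then*
$$-\log R_n(\theta)\sim\min_{k\ge1}\left\{\lambda k+\frac{n\delta_k^2}{2\sigma^2k^2}\right\}.\tag{6}$$
3. *If $c>c_*$ and $\omega$ is irrational, or if $p\notin[q_0,q_1]$, then $R_n(\theta)\le Ce^{-\kappa n}$.*

*Proof:* i) Taking $k=\lceil n^{1/3}\rceil$ shows that $\Phi_n=O(n^{1/3})$.

Apply Lemma 4.2 i) with $\theta'=\theta_n$ and take expectations. By Lemma 3.1 i), any fixed number of initial terms contribute $O(e^{-\kappa n})$, which is negligible. By Lemmas 3.1 ii) and 4.1 ii), with $h=\delta_k/k$, the remaining terms contribute at most
$$C\sum_ke^{-(1-\varepsilon/2)\varphi_n(k)}\le Ce^{-(1-\varepsilon)\Phi_n}\sum_ke^{-\varepsilon\lambda k/2}.$$
This proves the upper bound.

For the lower bound, take a neighbourhood $U\subset\Theta_+$ of $\theta$ on which a single $m$ works in Lemma 4.1. Choose $i$ and a sign such that $L_i(k)\pm\delta_k$ is an integer. On the event $\{\pm e_i(k)>\delta_k/k,\ \theta_n\in U\}$, that integer lies strictly between the true and the estimated lines. Parts ii) and iii) of Lemma 4.2 give
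$$R_n\ge\kappa\Delta_k\,P(\tau>k)\,P(\pm e_i(k)>\delta_k/k,\ \theta_n\in U).$$
Lemmas 3.1 ii) and 4.1 ii) complete the proof of (5).

ii) Since there are no ties, $\Phi_n\to\infty$. Since $\Phi_n=o(n)$, a minimizer $k_n$ tends to infinity. Also $k_n\le\Phi_n/\lambda$, so $\log\Delta_{k_n}=o(\Phi_n)$. Apply (5) with $k=k_n$.

iii) In the first case $w<1$, and the sequence $k\omega$ is dense modulo $1$. So some interval $(L_0(k),L_1(k))$ contains no integer, and $\tau$ is bounded. In the second case $\tau=0$. In both cases the sum in Lemma 4.2 i) is finite, and Lemma 3.1 i) applies to each term. ∎

We now evaluate the minimum.

**Corollary 4.1:**

1. *For almost every $\theta\in\Theta_+$, formula (6) holds and, for all large $n$,*
$$n^{1/5}/\log n\le-\log R_n(\theta)\le n^{1/5}\log n .$$
2. *If $Q\subset\Theta_+$ is compact and $z_n\to\infty$, then*
$$|\{\theta\in Q:-\log R_n(\theta)\le n^{1/5}/z_n\}|\to0 .$$
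3. *If $\theta\in\Theta_+$ has no ties and $\omega$ is rational, as it is when $\alpha=\beta$, then*
$$-\log R_n(\theta)\sim\tfrac32(\lambda\delta/\sigma)^{2/3}n^{1/3},\qquad \delta=\min_k\delta_k .$$
4. *Fix $(\alpha,\beta)$ with $c<c_*$ and $\omega$ irrational. For $0<\gamma<1/5$, the set*
$$\{p\in(q_0,q_1):R_n\ge e^{-n^\gamma}\text{ for infinitely many }n\}$$
*has Hausdorff dimension $2\gamma/(1-3\gamma)$. For a residual set of $p\in(q_0,q_1)$, we have $R_n\ge n^{-1/2-o(1)}$ along a subsequence.*

*Proof:* i) By (4) and the Borel–Cantelli lemma, almost every $\theta$ has no ties and satisfies $\delta_k\ge\kappa/(k\log^2(k+1))$ for all $k\ge1$. So (6) holds. Considering separately the $k$ above and below $n^{1/5}(\log n)^{-4/5}$ gives
$$\Phi_n\ge\kappa n^{1/5}(\log n)^{-4/5}.$$

Almost every $\omega$ belongs to only finitely many of the sets $E(2^j,j^2)$. For all large $j$, there is then $k\in[2^j,2^{j+1})$ with $\delta_k\le4j^22^{-j}$. Choosing $2^j$ of order $n^{1/5}(\log n)^{4/5}$ gives
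$$\Phi_n\le Cn^{1/5}(\log n)^{4/5}.$$

ii) On $Q$, $\sigma$ is bounded above, and $\lambda$ is bounded below by Lemma 2.1 ii). If $z_n\ge1$ and $\Phi_n\le2n^{1/5}/z_n$, then some $1\le k\le Cn^{1/5}/z_n$ has $\delta_k\le Cn^{-1/5}$. By (4), this happens on a set of measure at most $C/z_n$. By i), $-\log R_n/\Phi_n\to1$ in measure on $Q$.

iii) The sequence $\delta_k$ is periodic, so it equals $\delta$ along an arithmetic progression. Hence $\Phi_n$ is asymptotic to the minimum of $\lambda t+n\delta^2/(2\sigma^2t^2)$ over real $t>0$. This minimum is the stated value.

iv) We use the theorem of Bugeaud [3] and of Schmeling and Troubetzkoy [13]. For irrational $\omega$ and $\mu>1$, the set of real $y$ such that $\|k\omega-y\|<k^{-\mu}$ for infinitely many $k\ge1$ has Hausdorff dimension $1/\mu$.

As $p$ runs over $(q_0,q_1)$, each $\xi_i$ runs diffeomorphically over an interval of length $w>1$. Therefore
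$$F_\mu=\{p\in(q_0,q_1):\delta_k<k^{-\mu}\text{ infinitely often}\}$$
has dimension $1/\mu$. Discard the countably many $p$ with ties, and define $\nu>1$ by $\gamma=1/(2\nu+3)$.

If $1<\mu<\nu$ and $p\notin F_\mu$, then $\Phi_n\ge\kappa n^{1/(2\mu+3)}$. By (5), $R_n<e^{-n^\gamma}$ for all large $n$.

If $\mu>\nu$ and $p\in F_\mu$, then infinitely many $k$ satisfy $\Delta_k=\delta_k<k^{-\mu}$. To see this, replace each $k$ by an index attaining $\Delta_k$; these indices tend to infinity because there are no ties. For such a $k$, take $n=\lceil k^3/\delta_k^2\rceil$. Then $\varphi_n(k)\le Ck$ and $\delta_k\ge n^{-1/2}$, so (5) gives
$$R_n\ge n^{-1/2}e^{-Ck}.\tag{7}$$
Since $k\le n^{1/(2\mu+3)}$, we obtain $R_n\ge e^{-n^\gamma}$ infinitely often.

Letting $\mu\to\nu$ from both sides gives the dimension $1/\nu=2\gamma/(1-3\gamma)$.

Finally, the set of $p$ with $\delta_k<e^{-k^2}$ infinitely often is a dense $G_\delta$. For such $p$ without ties, the same argument gives (7) with $k\le\sqrt{\log n}$. ∎

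## 5 Comparison with supervised learning

We now give a competitor more information. Fix any $J\ge3$. A *learner* observes the true output $Y$ and $J$ tests for each of $n$ independent individuals. It returns a rule $\hat d$, possibly using additional randomness. The rule need not be of the form (2). Write $\hat R_n(\theta)=E_\theta\rho(\theta,\hat d)$.

A learner may guess one value of $\theta$ and have no regret there. As in Rissanen's theorem on universal coding [4], the lower bound therefore holds outside a small set of parameters. The proof rests on the fact that a digitized straight line confines its slope to a very short interval, which is familiar in discrete geometry [6].

**Theorem 5.1:**

1. *For each closed cube $Q\subset\Theta_+$ there is $C$ such that, for every $n$, every learner and every $1\le z\le n^{4/5}$,*
$$|\{\theta\in Q:\hat R_n(\theta)\le e^{-zn^{1/5}}\}|\le Cz^{-5/4}.$$
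2. *For every sequence of learners and almost every $\theta\in\Theta_+$,*
$$\hat R_n(\theta)>\exp(-n^{1/5}\log n)$$
*for all $n$ outside a set of density zero.*

Together with Corollary 4.1 ii), part i) shows that the optimal order of $-\log R_n$, in measure, is exactly $n^{1/5}$. Three tests per individual, without labels, attain it.

*Proof:* i) All constants are uniform on $Q$. Fix an $m$ for which Lemma 4.1 holds throughout $Q$.

Let $\mathcal T_k(d)$ be the set of words of length $j\le k$ on which $\tau_d>j$. If $\mathcal T_k(d)\ne\mathcal T_k(d_\theta)$, then some word of length at most $k$ forces the event $\mathcal D_k(d)$. That word has probability at least $\min(\alpha,\beta)^k$. By Lemma 4.2 ii), for $k\ge1$,
$$\hat R_n(\theta)\ge\Delta_k\,e^{-C_1k}\,P_\theta\big(\mathcal T_k(\hat d)\ne\mathcal T_k(d_\theta)\big).\tag{8}$$

The data of one individual take finitely many values, whose probabilities are smooth and bounded below on $Q$. Their chi-square divergence is thus at most $C_2|\theta-\theta'|^2$. By the Cauchy–Schwarz inequality, every event $\mathcal E$ determined by $\hat d$ satisfies
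$$P_{\theta'}(\mathcal E)^2\le P_\theta(\mathcal E)\,e^{C_2n|\theta-\theta'|^2}.\tag{9}$$

Take an integer $N$ with $m\le N\le n$, and a real $H\ge1$. Set $C_0=4C_1+C_2+4$, $h=\sqrt{N/n}$, and
$$F=\{\theta\in Q:\ \hat R_n(\theta)\le e^{-C_0N},\ \Delta_{4N}\ge e^{-N},\ \omega\notin E(N,H)\}.$$
We claim that
$$\theta,\theta'\in F,\quad|\theta-\theta'|\le h\quad\Longrightarrow\quad|\omega-\omega'|\le8H/N^2.\tag{10}$$

By (8), at every point of $F$ the learner finds the correct set $\mathcal T_{4N}$ except with probability at most $e^{-(C_2+3)N}$. Suppose that the correct sets for $\theta$ and $\theta'$ differ. Applying (9) to $\mathcal E=\{\mathcal T_{4N}(\hat d)=\mathcal T_{4N}(d_{\theta'})\}$ gives $1/4\le e^{-3N}$, a contradiction. So the two sets coincide.

By Lemma 4.1 i), for $m\le j\le4N$, the largest number of positive results in a word of length $j$ in $\mathcal T_{4N}(d_\theta)$ is $\lceil L_1(j)\rceil-1$. Hence
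$$\lceil L_1(j)\rceil=\lceil L_1'(j)\rceil\qquad(N\le j\le4N).$$
Put $f(j)=L_1'(j)-L_1(j)$ and $y_j=L_1(j)-\lceil L_1(j)\rceil+1\in(0,1]$. The last equality gives $-y_j<f(j)\le1-y_j$.

By symmetry, assume $\omega'\ge\omega$. Lemma 4.3 provides $j_1\in[N,2N)$ with $y_{j_1}\le4H/N$, and $j_2\in[3N,4N)$ with $1-y_{j_2}\le4H/N$. Then
$$N(\omega'-\omega)\le f(j_2)-f(j_1)\le8H/N,$$
which proves (10).

Cut each line of $Q$ parallel to the $\omega$-axis into at most $C/h$ segments of length at most $h$. By (10) and Fubini's theorem, $|F|\le CH/(hN^2)$. Adding the two excluded sets, whose measures are bounded by (4) and Lemma 4.3, we get
$$|\{\theta\in Q:\hat R_n\le e^{-C_0N}\}|\le C\left(\frac{H\sqrt n}{N^{5/2}}+Ne^{-N}+\frac1H\right).$$

For $z\ge2mC_0$, take $N=\lfloor zn^{1/5}/C_0\rfloor$ and $H=z^{5/4}$. Each of the three terms is then $O(z^{-5/4})$. Smaller values of $z$ are covered by enlarging $C$.

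ii) Let $B_n$ be the set in i) with $z=\log n$, for $n\ge3$. Then $\sum_n|B_n|/n<\infty$. For almost every $\theta\in Q$, the sum of $1/n$ over $\{n:\theta\in B_n\}$ is therefore finite. By Kronecker's lemma, this set of integers has density zero. Countably many cubes cover $\Theta_+$. ∎

## 6 An example

Take $\alpha=\beta=1/4$ and $p=\eta=1/2$. Then $\omega=1/2$ and $s=2\log3$, and the stopping thresholds are the odds $3^{\pm w}$.

Suppose that $1<w<3/2$. Start at the upper threshold, make one test, and then proceed optimally. The inside states are the odds $3^{w-1}$ and $3^{w-2}$. A gambler's ruin computation gives:

| | probability of answering $0$ | expected number of tests |
|---|---|---|
| $Y=0$ | $27/52$ | $34/13$ |
| $Y=1$ | $1/52$ | $18/13$ |

At the threshold, this procedure costs the same as answering $1$ at once. Hence
$$3^w=\frac{27-272c}{1+144c}.$$
Since $w$ is continuous and strictly decreasing in $c$ in this range, $c_*=3/88$. A wrong answer costs $1/2$, so the slow regime begins as soon as a test costs less than about $6.8\%$ of a wrong answer.

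For $c=23/848$ we have $3^w=4$. The optimal rule tests until one result leads the other by two. Therefore $P(\tau>2j)=(3/8)^j$, and
$$\lambda=\tfrac12\log\tfrac83,\qquad \delta=\frac{w-1}2=\frac{\log(4/3)}{2\log3}.$$

At this parameter, $d\omega=\frac{2}{3\log3}\,d(a+b)$ and $d(a+b)=11\,dG_1-24\,dG_2+16\,dG_3$. The variable $(11,-24,16)\cdot B$ takes the values $0,11,-13,3$ with probabilities $\frac12,\frac3{16},\frac3{32},\frac7{32}$. Its variance is $153/4$, so $\sigma^2=17/\log^23$. Corollary 4.1 iii) gives
$$-\log R_n\sim\frac32\left(\frac{\log(8/3)\log(4/3)}{4\sqrt{17}}\right)^{2/3}n^{1/3}\approx0.0996\,n^{1/3}.$$

Here the optimal rule visits only five posterior values, none of them on a threshold. The rate is nevertheless slower than exponential, because the error in the estimated slope accumulates during long examinations.

## 7 Discussion

We have determined how fast the optimal number of repetitions of a weak test can be learned. The rate is governed by how closely the boundaries of Wald's strip pass to lattice points. Observing the output in the training sample does not change the typical exponent $1/5$.

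The rate carries over to a random $X$ with finitely many values. Except with exponentially small probability, each value $x$ receives between $nP(X=x)/2$ and $n$ training individuals. The overall regret is thus $\exp(-n^{1/5+o(1)})$ for almost every choice of parameters such that at least one value of $X$ has its parameter in $\Theta_+$ and none has $c=c_*$.

We have not treated the critical cost $c=c_*$, nor rational slopes when $c>c_*$. Theorem 5.1 identifies the optimal order of $-\log R_n$ but not the best constant. Formula (6) suggests that an estimator of the slope with smaller variance would improve that constant.
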